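# Minimax Off-policy Learning under Truncation by Death: A Few Exceptions Beat Triple Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under truncation by death, policies are ranked by their value among always-survivors. The multiply robust method of Chu, Yang and Lu (2023) pays all three pairwise products of the errors $\epsilon_e,\epsilon_p,\epsilon_\mu$ of the treatment-and-censoring, survival and outcome models. We determine how far this can be improved when only these $L_2$ errors are known. We assume ignorable treatment and censoring, principal ignorability in both arms, strong positivity, bounded outcomes and independently trained nuisance estimates. Monotonicity may fail, with conditional defier probability at most $\epsilon_{\rm df}$ in $L_2$.

For linear rules in $2\le d<n$ covariates and $\epsilon_\mu\ge\sqrt{(d+1)/n}$, the minimax regret is of order $\sqrt{d/n}+\epsilon_\mu(\epsilon_e+\epsilon_p+\epsilon_{\rm df})$. Learners that must return a linear rule pay an additional $\eta=\epsilon_e\epsilon_p+\epsilon_{\rm df}$. Making exceptions to a linear rule for a fraction of order $\eta$ of the patients removes this term, and a fraction of smaller order does not. Under monotonicity, margin and curvature conditions, we also find the exact rates for nuisance errors $n^{-\gamma}$ with $1/6<\gamma\le1/2$. They show that the usual product-rate condition does not yield cube-root convergence of the learned rule.

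## 1. Introduction

In critical care, outcomes such as quality of life are undefined for patients who die. Principal stratification (Frangakis & Rubin, 2002) therefore compares treatments among the patients who would survive under either one. Chu et al. (2023) built off-policy evaluation (OPE) and off-policy learning (OPL) on this idea. Their estimator, like that of Jiang et al. (2022), is triply robust: any two of three nuisance models must be correct. It also requires monotonicity, meaning that treatment never causes a death.

The survival model plays an unusual part in this problem. It determines how heavily each patient counts in the target population, and so it determines which linear rule is best. Yet a positive weight cannot change which treatment is better for an individual. This suggests that *matching the value* of the best linear rule may require less knowledge than *finding* that rule.

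We show that it does, and we measure the difference. Our learners return a linear rule together with exceptions to it, and a budget $\kappa$ limits the fraction of patients who are exceptions. Under the assumptions of Section 2, we make four contributions.

- We prove lower bounds for every budget, for linear rules in at least two covariates. None of the three error products can be removed from OPE, or from OPL without exceptions. Defiers enter both problems at first order.
- We give an algorithm, for any policy class of finite VC dimension, that removes the product $\epsilon_e\epsilon_p$ and makes the effect of defiers second order when its budget is large enough. It does not need to know the error levels.
- For linear rules and $\epsilon_\mu\ge\sqrt{(d+1)/n}$, the bounds match and locate the critical budget at $\kappa\asymp\epsilon_e\epsilon_p+\epsilon_{\rm df}$.
- We find the same transition under margin and curvature conditions, for monotone survival and nuisance exponents in $(1/6,1/2]$. We also give a counterexample to the cube-root rate stated in Lemma 5.2 of Chu et al. (2023).

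## 2. Preliminaries

### 2.1. Setup

We observe $n$ independent patients with covariates $X\in\mathbb R^d$, treatment $A\in\{0,1\}$ and censoring indicator $C$. The survival indicator $S=S(A)$ is seen when $C=0$. The outcome $Y=Y(A)\in[-1,1]$ is seen when also $S=1$. The stratum $U=S(1)S(0)$ equals $11$ for always-survivors and $01$ for defiers. Put $I_a=\mathbb I(A=a,C=0)$ and

$$e_a(X)=P(I_a=1\mid X),\quad p_a(X)=P(S=1\mid I_a=1,X),\quad \mu_a(X)=\mathbb E[Y\mid I_a=1,S=1,X].$$

Let $\tau=\mu_1-\mu_0$, $w(X)=P(U=11\mid X)$ and $w_{01}(X)=P(U=01\mid X)$.

We write $\mathbb P_n$ for the sample mean and $\mathbb P$ for the mean over a new patient. The $L_2(\mathbb P)$, $L_1(\mathbb P)$ and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The estimates $\hat e_a,\hat p_a,\hat\mu_a$ come from an independent sample and are treated as fixed. The following assumptions are made for $a=0,1$.

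**Assumption 2.1.** $P\{S(a)=1\mid X\}=p_a(X)$ and $\mathbb E[Y(a)\mid U=11,X]=\mu_a(X)$.

These identities underlie the identification theorem of Chu et al. (2023). They hold without monotonicity if treatment and censoring are ignorable and principal ignorability holds in both arms. They give $w=p_0-w_{01}$.

**Assumption 2.2.** For a known $c\in(0,1/5]$, the functions $w,e_a,\hat e_a,\hat p_a$ take values in $[c,1]$, and $|\hat\mu_a|\le1$.

**Assumption 2.3.** $\|\hat e_a-e_a\|\le\epsilon_e$, $\|\hat p_a-p_a\|\le\epsilon_p$, $\|\hat\mu_a-\mu_a\|\le\epsilon_\mu$ and $\|w_{01}\|\le\epsilon_{\rm df}$, with all four levels in $[0,2]$.

Monotonicity is the case $\epsilon_{\rm df}=0$. An *instance* is a law together with estimates satisfying Assumptions 2.1–2.3. Define

$$\Delta=\epsilon_\mu(\epsilon_e+\epsilon_p+\epsilon_{\rm df}),\qquad \eta=\epsilon_e\epsilon_p+\epsilon_{\rm df}.$$

Unless stated otherwise, $M$ and the constants in $\lesssim$ and $\asymp$ depend only on $c$. The value of $M$ may change between appearances.

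### 2.2. Problem Formulation

A policy $\pi$ maps covariates to a treatment probability. Its survivor value is

$$V(\pi)=\mathbb E[Y(1)\pi(X)+Y(0)\{1-\pi(X)\}\mid U=11]=\frac{\mathbb P[w\mu_0]+W(\pi)}{\mathbb P[w]},\qquad W(\pi)=\mathbb P[w\tau\pi].$$

For a class $\Pi$ of deterministic policies, the regret of a policy $\tilde\pi$ is $\mathrm{Reg}(\tilde\pi)=\sup_{\pi\in\Pi}V(\pi)-V(\tilde\pi)$. The *linear class* consists of the rules $\pi_\beta(x)=\mathbb I(\beta^T\tilde x>0)$, where $\tilde x=(1,x^T)^T$ and $\|\beta\|_2=1$. Its VC dimension is $v=d+1$.

A learner receives the sample and the estimates, and may randomize. It returns a base rule $\hat\pi\in\Pi$ and a deployed policy $\tilde\pi$. It has *budget* $\kappa\in[0,1]$ if its expected exception rate $\mathbb E\|\tilde\pi-\hat\pi\|_1$ is at most $\kappa$ on every instance. Budget $0$ gives the usual *proper* learners, and budget $1$ is no restriction. We study

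$$\mathfrak R_n(\kappa)=\inf_{\text{learners with budget }\kappa}\ \sup_{\text{instances}}\ \mathbb E[\mathrm{Reg}(\tilde\pi)].$$

### 2.3. Existing Methods and Related Work

Let $\hat\tau=\hat\mu_1-\hat\mu_0$. The *plug-in rule* $\pi^\circ=\mathbb I(\hat\tau>0)$ has regret $O(\epsilon_\mu)$. The *multiply robust (MR) learner* of Chu et al. (2023) maximizes $\mathbb P_n[\Gamma\pi]/\mathbb P_n[\hat\psi]$ over $\Pi$, where

$$\Gamma=\hat\psi\hat\tau+R,\qquad \hat\psi=\hat p_0+\frac{I_0(S-\hat p_0)}{\hat e_0},\qquad R=\hat p_0\sum_{a=0}^1(2a-1)\frac{I_aS(Y-\hat\mu_a)}{\hat e_a\hat p_a}.$$

Later work treats several decision stages (Park et al., 2025), or relaxes principal ignorability while keeping monotonicity (Huang & Jiang, 2026; Park et al., 2026).

Two earlier results are closest to our upper bound. Kallus (2021) uses the fact that population weights do not affect the optimum when $\Pi$ contains the unrestricted optimal rule. Zhang et al. (2026) estimate *conditional* principal effects with bias of the form (outcome error) × (propensity error + survival error), under monotonicity and smoothness of the effect. We obtain that form for regret against a possibly misspecified class, whose best member does depend on the weights. We assume no smoothness of $\tau$ and allow defiers.

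Our minimax framework is the structure-agnostic one of Balakrishnan et al. (2023). Jin & Syrgkanis (2025) show in that framework that first-order debiasing is optimal for estimating a broad class of functionals. Our lower bounds use the same random-sign technique, which goes back to Robins & Ritov (1997) and Robins et al. (2009). That leaving a class can help one compete with it is familiar from aggregation (Audibert, 2007). To our knowledge, it has not previously been shown that doing so removes a nuisance product that every proper policy learner must pay.

## 3. Minimax Lower Bounds

**Theorem 3.1.** *Let $\Pi$ be the linear class with $d\ge2$. There is an absolute constant $M_0$ such that, for all $n$, all error levels and all $\kappa\in[0,1]$,*

$$\mathfrak R_n(\kappa)\gtrsim\min\{\epsilon_\mu,\sqrt{v/n}\}+\Delta+(\eta-M_0\kappa)_+ .$$

All the hard instances are trials in which a fair coin assigns treatment. In those that produce the last term, both outcome regressions are known exactly. The learner then knows the better treatment for every patient, but still cannot tell which linear rule is best.

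The same instances limit evaluation.

**Proposition 3.2.** *Let $d\ge2$. Every estimator of $V(\pi)$ for the policy $\pi\equiv1$ has worst-case expected absolute error at least a constant multiple of $\Delta+\eta$.*

Thus each product in Assumption 4.4(iii) of Chu et al. (2023) is unavoidable for OPE in this framework.

## 4. OPL with Exceptions

Let $t=|\hat\tau|$, $\sigma=2\pi^\circ-1$ and $D_\pi=|\pi-\pi^\circ|$. We make exceptions where $\pi$ disagrees with the plug-in rule, giving priority to large predicted effects. The permitted exception probabilities are

$$\mathcal Q_\pi=\{D_\pi\,\varphi(t):\ \varphi:[0,2]\to[0,1]\text{ nondecreasing}\}.$$

For $q=D_\pi\varphi(t)$, the policy $\pi+\sigma q$ follows $\pi^\circ$ with probability $\varphi(t)$ and follows $\pi$ otherwise. We score exceptions by $T=ct/2+\sigma R$, which deliberately understates the always-survivor weight.

**Algorithm 1. OPL with exceptions.** The input is $\kappa\in[0,1]$.

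1. For each $\pi\in\Pi$, let $q_\pi$ maximize $\mathbb P_n[qT]$ over $q\in\mathcal Q_\pi$ with $\mathbb P_n[q]\le\kappa$. If $\kappa=0$, take $q_\pi=0$.
2. Put $\pi^+=\pi+\sigma q_\pi$ and $G_\pi=\mathbb P_n[q_\pi(ct+\sigma R)]$.
3. Let $\hat\pi$ maximize $\mathbb P_n[\Gamma\pi^+]-G_\pi/2$ over $\Pi$. Return $\hat\pi$ and $\tilde\pi=\hat\pi^+$.

Step 1 is a linear program in the sample values of $\varphi$. We use the same solution for rules that agree on the sample, so Step 3 compares finitely many numbers. For $\kappa=0$, the algorithm is the MR learner whenever $\mathbb P_n[\hat\psi]>0$.

The idea is as follows. An error in the weights distorts the comparison of $\pi$ with $\pi^\circ$ mainly where $\pi$ contradicts a large predicted effect. If that prediction is right, exceptions gain more than the distortion costs. If it is wrong, the outcome error is large there, and the distortion is bounded by a product involving $\epsilon_\mu$. The quantity $G_\pi$ is a conservative estimate of the gain, and Step 3 sets half of it aside to cover the distortion.

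**Theorem 4.1.** *Let $\Pi$ have VC dimension $v$, with $1\le v\le n$. Under Assumptions 2.1–2.3, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Reg}(\tilde\pi)_+]\lesssim\sqrt{v/n}+\Delta+(\eta-c^2\kappa/8)_+,\qquad \mathbb E\|\tilde\pi-\hat\pi\|_1\le\kappa+M\sqrt{v/n}.$$

*When $\kappa=1$, the last term of the regret bound can be omitted.*

**Corollary 4.2.** *Let $\Pi$ be the linear class, $2\le d<n$ and $\epsilon_\mu\ge\sqrt{v/n}$. There is a constant $M$ such that*

$$\mathfrak R_n(\kappa)\asymp\begin{cases}\sqrt{v/n}+\Delta+\eta,&\kappa\le\eta/M,\\[2pt] \sqrt{v/n}+\Delta,&\kappa\ge\min\{1,M\eta\}.\end{cases}$$

For example, fix $d$, assume monotonicity, and let $\epsilon_e=\epsilon_p=n^{-1/8}$ and $\epsilon_\mu=n^{-3/8}$. The best proper learner has regret of order $n^{-1/4}$, and the plug-in guarantee is $n^{-3/8}$. Exceptions for an $O(n^{-1/4})$ fraction of patients give $n^{-1/2}$.

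*Remark 4.3.* Suppose that the working models are parametric, that their fits satisfy Assumption 2.2, and that correctly specified ones converge at rate $n^{-1/2}$. With $\kappa=1$, the regret is at most $O_p(n^{-1/2})$ in either of two cases:

- the outcome model is correct, with or without monotonicity;
- the other two models are correct and monotonicity holds.

This union strictly contains the "two out of three" union of the MR estimator.

## 5. Rates under a Margin Condition

We now fix the linear class and write $V(\beta)=V(\pi_\beta)$. The next condition is a uniform version of Assumption 5.1 of Chu et al. (2023), together with the bounded covariates and curvature used in their proof.

**Assumption 5.1.** $\|X\|_2\le L$, and $V$ is twice continuously differentiable near a maximizer $\beta^*$. For all $\delta>0$ and all unit vectors $\beta$,

$$P(|\tilde X^T\beta^*|\le\delta)\le L\delta,\qquad V(\beta^*)-V(\beta)\ge\|\beta-\beta^*\|_2^2/L.$$

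Let $\mathfrak R_n^L(\kappa)$ be the minimax regret over instances that also satisfy Assumption 5.1.

**Theorem 5.2.** *Fix $d\ge2$, a sufficiently large $L$ (depending on $d$), and $\gamma_e,\gamma_p,\gamma_\mu\in(1/6,1/2]$. Let $\epsilon_j=n^{-\gamma_j}$ for $j\in\{e,p,\mu\}$, and let $\epsilon_{\rm df}=0$. With constants depending on $c,d,L$, for all large $n$,*

$$\mathfrak R^L_n(\kappa)\asymp\begin{cases}n^{-2/3}+\Delta+\eta,&\kappa\le\eta/M,\\[2pt] n^{-2/3}+\Delta,&\kappa\ge M\eta.\end{cases}$$

*Algorithm 1 attains both rates with a suitable input. The minimax value of $\mathbb E\|\hat\beta-\beta^*\|_2^2$ is of order $n^{-2/3}+\Delta+\eta$.*

In this range, $\beta^*$ can be estimated at the cube-root rate exactly when all three products are $O(n^{-2/3})$. Products of order $o(n^{-1/2})$ do not suffice for any estimator.

## 6. A Counterexample with a Fixed Law

Lemma 5.2 of Chu et al. (2023) states that the MR learner has $\|\hat\beta-\beta^*\|_2=O_p(n^{-1/3})$ when the products are $o_p(n^{-1/2})$. That statement concerns a fixed law, so a minimax bound does not by itself contradict it. The following example does.

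Let $X$ be uniform on $[-1,1]$. Take $e_0=e_1=p_0=1/4$, $p_1=1/2$, $\mu_0=0$, $\mu_1(x)=x/4$ and no defiers, realized as in Appendix A.1. The rule $\pi_\theta=\mathbb I(x>\theta)$ has value $(1-\theta^2)/16$, and the optimal rule has $\theta=0$.

Fix $\gamma\in(1/4,1/3)$, and put $\theta_n=n^{-\gamma}$ and $B_n=[\theta_n-\theta_n^2,\theta_n]$. Let all estimates be exact except

$$\hat e_1=(1+\mathbb I_{B_n})/4,\qquad \hat\mu_1=\mu_1-\mathbb I_{B_n}/2.$$

These estimates lie in a fixed Donsker class and converge pointwise. The only nonzero error product is $O(\theta_n^2)=o(n^{-1/2})$. All hypotheses of that lemma therefore hold.

Here $\mathbb E[\Gamma\mid X]=(X-\mathbb I_{B_n})/16$. For large $n$ and $|\theta|\le\theta_n/2$,

$$\mathbb P[\Gamma(\pi_{\theta_n}-\pi_\theta)]=\theta_n^2/32-(\theta_n^2-\theta^2)/64\ge\theta_n^2/64.$$

By (E1) in Appendix A, replacing $\mathbb P$ by $\mathbb P_n$ changes this by $O_p(\sqrt{\theta_n/n})=o_p(\theta_n^2)$, uniformly in such $\theta$. Also $\mathbb P_n[\hat\psi]\to1/4$. With probability tending to one, the MR learner selects none of these thresholds, and so $\|\hat\beta-\beta^*\|_2\gtrsim n^{-\gamma}$.

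The gap in their proof is in display (37), which discards an $o_p(n^{-1/2})$ remainder that can exceed $n^{-2/3}$. The example does not contradict their asymptotic normality result for the value.

## 7. Conclusion and Future Direction

In the regimes studied here, triple robustness is the limit for evaluating a policy and for selecting a linear rule. Matching the value of the best linear rule requires less, once a fraction of order $\epsilon_e\epsilon_p+\epsilon_{\rm df}$ of patients may be exceptions.

We have not determined the sharp constant in this threshold, or the exact rate when $\epsilon_\mu<\sqrt{v/n}$. Our criterion concerns always-survivors only, so adding a constraint on population survival is a natural next problem.

## A. Technical Proofs

We assume the usual measurability of suprema and selections, and use two standard facts.

**(E1)** If $\mathcal F$ is a VC-subgraph class of dimension $O(v)$ with envelope $F$, then $\mathbb E\sup_{f\in\mathcal F}|(\mathbb P_n-\mathbb P)f|^2\lesssim v\|F\|^2/n$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

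**(E2)** Let $\mathcal C$ be a class of sets of VC dimension $O(v)$, and let $\ell=v\log(en)/n$. With probability at least $1-1/n$, every $B\in\mathcal C$ satisfies $|\mathbb P_nB-\mathbb PB|\lesssim\sqrt{\ell\,\mathbb P_nB}+\ell$ (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma).

### A.1. Proof of Theorem 3.1 and Proposition 3.2

**Step 1: the instances.** Given $X$, draw the following independently:

- a fair coin $A$;
- censoring indicators $C(a)$ with $P\{C(a)=0\mid X\}=2e_a$;
- a stratum equal to $11,01,10,00$ with probabilities $p_0-w_{01}$, $w_{01}$, $p_1-p_0+w_{01}$, $1-p_1-w_{01}$;
- outcomes $Y(a)\in\{\pm1\}$ with means $\mu_a$.

Then Assumption 2.1 holds. The estimates are always $\hat e_0=\hat e_1=\hat p_0=1/4$, $\hat p_1=1/2$ and $\hat\mu_0=0$. Unless specified otherwise, the true functions equal their estimates and $w_{01}=0$.

Let $X$ be uniform on $[-1,1]^d$. Split the range of $x_2$ into $J$ equal intervals, and split each interval into quarters. For $\lambda\in\{\pm1\}^J$, define $z$ and $s$ on the quarters of interval $j$ by

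$$z=(1,1,-1,-1),\qquad s=\lambda_j(1,-1,1,-1).$$

Each of $s,z,sz$ has mean zero on every interval.

Let $\tau_0,\alpha_1,\alpha_2$ be smooth functions of $x_1$, with $|\tau_0|\le1/4$ and $0\le\alpha_i\le1/10$. We use five families, each indexed by $\lambda$ and $\omega\in\{\pm1\}$.

| Family | $\hat\mu_1$ | Changes to the true law | $\bar g_\omega$ |
|---|---|---|---|
| 1 | $\tau_0$ | $e_1=(1+\alpha_1s)/4$, $\ \mu_1=\tau_0+\omega\alpha_2(\alpha_1-s)$ | $\tau_0/4+\omega\alpha_1\alpha_2/4$ |
| 2 | $\tau_0$ | $p_1=(1+\alpha_1s)/2$, $\ \mu_1=\tau_0+\omega\alpha_2(\alpha_1-s)$ | $\tau_0/4+\omega\alpha_1\alpha_2/4$ |
| 3 | $0$ | $w_{01}=\alpha_1(1-\omega s)/4$, $\ \mu_1=\alpha_2s$ | $\omega\alpha_1\alpha_2/4$ |
| 4 | $\tau_0+z/2$ | $e_0=(1+\alpha_1s)/4$, $\ p_0=\{1+\omega z\alpha_2(\alpha_1-s)\}/4$ | $\tau_0/4+\omega\alpha_1\alpha_2/8$ |
| 5 | $z/2$ | $w_{01}=\alpha_1(1-\omega z)/4$ | $\omega\alpha_1/8$ |

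All probabilities are valid, and Assumption 2.2 holds. Within a family, neither the estimates nor $\mathbb P[w]$ depend on $(\omega,\lambda)$.

Expanding $g=w\tau$ shows that $g-\bar g_\omega$ is a combination of $s,z,sz$ whose coefficients are smooth functions of $x_1$. In Families 1–3, only $s$ appears. Write $\bar W_\omega(\pi)=\mathbb P[\bar g_\omega\pi]$. Below, $o(1)$ refers to $J\to\infty$ with $n$ fixed.

**Step 2: the sample does not reveal $\omega$.** Give $(\omega,\lambda)$ the uniform prior. The conditional law of an observation given $X$ is affine in $e_a$, $e_ap_a$ and $e_ap_a\mu_a$. Because

$$(1+\alpha_1s)(\alpha_1-s)=-(1-\alpha_1^2)s,$$

the averages of these quantities over $s=\pm1$ do not depend on $\omega$.

With probability at least $1-n^2/J$, the sample points lie in distinct intervals. Given such covariates, the $s(X_i)$ are independent fair signs. The laws of the sample given $\omega=1$ and $\omega=-1$ are therefore within $n^2/J$ in total variation.

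**Step 3: replacing $W$ by $\bar W_\omega$.** For continuous $f$, the means $\mathbb P[sf]$, $\mathbb P[zf]$ and $\mathbb P[szf]$ tend to zero uniformly in $\lambda$. By approximation, the convergence is uniform over $f$ in any compact subset of $L_2$. The linear class is compact in $L_2$, being a continuous image of the sphere. Hence

$$\sup_{\lambda,\beta}|W(\pi_\beta)-\bar W_\omega(\pi_\beta)|=o(1).\tag{1}$$

Since $|g|\le1$, a learner with budget $\kappa$ satisfies $\mathbb EW(\tilde\pi)\le\mathbb E\bar W_\omega(\hat\pi)+\kappa+o(1)$.

More is true in Families 1–3. Given $\omega$, the sample and the learner's randomness, the signs of unvisited intervals remain fair. The visited intervals have total probability at most $n/J$. Thus $\mathbb EW(\tilde\pi)=\mathbb E\bar W_\omega(\tilde\pi)+o(1)$ for every learner.

**Step 4: a two-point bound.** Write $\bar g_\omega=g_0+\omega g_1$. In every application below, $\mathbb I(\bar g_\omega>0)$ is a linear rule. So (1) gives $\sup_\Pi W\ge\mathbb P[(\bar g_\omega)_+]-o(1)$. For any policy $\pi$,

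$$\sum_{\omega=\pm1}\{\mathbb P[(\bar g_\omega)_+]-\bar W_\omega(\pi)\}\ge\mathbb P[(g_0+g_1)_++(g_0-g_1)_+-2(g_0)_+]=\mathbb P[(|g_1|-|g_0|)_+]=:\Lambda.\tag{2}$$

Combine this with Steps 2 and 3, divide by the constant $\mathbb P[w]\le1$, and let $J\to\infty$. We obtain

$$\mathfrak R_n(\kappa)\ge\Lambda/2\ \ \text{(Families 1–3)},\qquad \mathfrak R_n(\kappa)\ge\Lambda/2-\kappa\ \ \text{(Families 4–5, if }\kappa\le\Lambda/2).\tag{3}$$

**Step 5: the amplitudes.** Take $\tau_0=0$. In Families 1–4, take $20(\alpha_1,\alpha_2)$ equal to $(\epsilon_e,\epsilon_\mu)$, $(\epsilon_p,\epsilon_\mu)$, $(\epsilon_{\rm df},\epsilon_\mu)$ and $(\epsilon_e,\epsilon_p)$, respectively. In Family 5, take $20\alpha_1=\epsilon_{\rm df}$.

Assumption 2.3 holds, and $\Lambda$ is an absolute constant times the corresponding term of $\Delta+\eta$. So (3) gives the last two terms of the theorem.

In these families, the policy $\pi\equiv1$ has value exactly $\omega\Lambda/\mathbb P[w]$. Step 2 then proves Proposition 3.2.

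**Step 6: the sampling term.** This argument is standard (cf. Kitagawa & Tetenov, 2018). Let $X$ be uniform on $v$ affinely independent points $x^{(j)}$, which $\Pi$ shatters. Take $\hat\mu_1=0$ and $\mu_1(x^{(j)})=\omega_j\delta$, where $\omega_j=\pm1$ and $\delta=\min\{\epsilon_\mu,\sqrt{v/n}\}/4$. Then

$$\mathrm{Reg}(\tilde\pi)=\frac{\delta}{v}\sum_j|\tilde\pi(x^{(j)})-\mathbb I(\omega_j=1)|.$$

Sample laws that differ in one sign have Kullback–Leibler divergence at most $n\delta^2/(2v)\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Averaging over the signs gives expected regret at least $7\delta/16$.

The maximum of these lower bounds is at least a constant times their sum. ∎

### A.2. Proof of Theorem 4.1

**Lemma A.1.** *Let $r=\mathbb E[R\mid X]$. There are functions $b,\xi$ of $X$ such that*

$$w\tau=w\hat\tau+r+\xi,\qquad \mathbb E[\Gamma\mid X]=w\tau+b\hat\tau-\xi,$$

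*with $|b|\le2/c$, $\|b\|_1\le\eta/c$ and $\|\xi\|_1+\|r\|\|b\|\lesssim\Delta$.*

*Proof.* Direct calculation gives $\mathbb E[\hat\psi\mid X]=w+b$, where

$$b=w_{01}+(e_0-\hat e_0)(p_0-\hat p_0)/\hat e_0.$$

This yields the bounds on $|b|$ and $\|b\|_1$, and also $\|b\|\le\epsilon_{\rm df}+\epsilon_p/c$.

Put $k_a=\hat p_0e_ap_a/(\hat e_a\hat p_a)\le c^{-2}$. Then $r=\sum_a(2a-1)k_a(\mu_a-\hat\mu_a)$, so $\|r\|\lesssim\epsilon_\mu$. Both identities hold with $\xi=\sum_a(2a-1)(w-k_a)(\mu_a-\hat\mu_a)$. Finally,

$$|w-k_a|\le w_{01}+|p_0-\hat p_0|+c^{-2}(|e_a-\hat e_a|+|p_a-\hat p_a|),$$

and the Cauchy–Schwarz inequality bounds $\|\xi\|_1$. ∎

For the remaining lemmas, allow any $\kappa\ge0$ in Algorithm 1. Define

$$Z=\max_{F\in\{1,\,t,\,\sigma R,\,\sigma\Gamma\}}\ \sup\big\{|(\mathbb P_n-\mathbb P)[qF]|:\ \pi\in\Pi,\ q\in\mathcal Q_\pi,\ \mathbb P_n[q]\le\kappa\big\},$$

$$\Theta=(\|b\|_1-c\kappa/8)_+,\qquad \mathcal E=\Delta+\Theta+Z.$$

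Each of the four functions $F$ is bounded by $M$.

**Lemma A.2.** $\mathbb EZ\lesssim\min\{\sqrt{v/n},\ \sqrt{\kappa\ell}+\ell\}$.

*Proof.* We have

$$qF=\int_0^1\!\!\int_0^M\{\mathbb I(q>\zeta,F>y)-\mathbb I(q>\zeta,-F>y)\}\,dy\,d\zeta.$$

The set $\{q>\zeta\}$ is the intersection of $\{D_\pi=1\}$ with the event that $t$ lies in an upper ray. By Sauer's lemma, the sets in the integrand pick out at most $8(N+1)^2(eN/v)^v$ subsets of any $N\ge v$ points. They therefore form a class of VC dimension $O(v)$, and (E1) gives the first bound.

The second bound follows from (E2), Jensen's inequality and $\int_0^1\mathbb P_n(q>\zeta)\,d\zeta\le\kappa$. The exceptional event in (E2) contributes at most $M/n$. ∎

Let $H_\pi=\mathbb P_n[q_\pi T]$. Since $q=0$ is feasible,

$$0\le H_\pi\le G_\pi=H_\pi+(c/2)\,\mathbb P_n[q_\pi t].\tag{4}$$

Let $u_\pi=D_\pi-q_\pi\in[0,1]$ be the disagreement that remains after the exceptions, so that $\pi^+=\pi^\circ-\sigma u_\pi$. The next lemma is the main step. It shows that the gain from the exceptions covers the weight error on this remaining disagreement.

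**Lemma A.3.** *For every sample and every $\pi\in\Pi$, $\ \mathbb P[u_\pi t|b|]\le H_\pi/4+M\mathcal E$.*

*Proof.* Drop the subscript $\pi$. If $Z\ge\kappa/2$, then $\mathbb P[ut|b|]\le2\|b\|_1\le c\kappa/4+2\Theta\le M\mathcal E$. So assume $Z<\kappa/2$, which implies $\kappa>0$.

*Optimality of $q$.* Fix $\theta\ge0$, and put $f=u\,\mathbb I(t>\theta)$ and $m=\mathbb P_n[f]$. If $q=D_\pi\varphi(t)$, then

$$q+f=D_\pi\max\{\varphi(t),\mathbb I(t>\theta)\}\in\mathcal Q_\pi.$$

Hence $q'=\kappa(q+f)/(\kappa+m)$ is feasible in Step 1 of the algorithm. The inequality $\mathbb P_n[q'T]\le H$ rearranges to

$$\mathbb P_n[f(T-H/\kappa)]\le0.\tag{5}$$

*Passing to the population.* Since $f=(1+m/\kappa)q'-q$, each of the four functions $F$ satisfies $|(\mathbb P_n-\mathbb P)[fF]|\le(2+m/\kappa)Z$. Taking $F=1$ and using $Z<\kappa/2$ gives $m\le2\mathbb P[f]+2\kappa$. Therefore

$$|(\mathbb P_n-\mathbb P)[fF]|\le(4+2\mathbb P[f]/\kappa)Z.$$

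Also $H/\kappa\le\sup|T|\le M$. Thus (5) implies, for all $\theta\ge0$,

$$\mathbb P[u\,\mathbb I(t>\theta)\,ct/2]\le\mathbb P[u\,\mathbb I(t>\theta)(|r|+\nu)]+MZ,\qquad \nu=(H+MZ)/\kappa\lesssim1.\tag{6}$$

*Rearrangement.* We now use a Hardy–Littlewood type argument. For $y\ge0$, take $\theta=2(y+\nu)/c$ in (6) and subtract $(y+\nu)\mathbb P[f]$ from both sides. This gives

$$\mathbb P[u\,(ct/2-y-\nu)_+]\le\mathbb P[(|r|-y)_+]+MZ.$$

Consequently, every covariate event $B$ satisfies

$$\mathbb P[u\,\mathbb I_B\,ct/2]\le(y+\nu)\,\mathbb P(B)+\mathbb P[(|r|-y)_+]+MZ.$$

For $k>0$, take $B=\{|b|>\zeta\}$ and $y=k\zeta$, and integrate over $0<\zeta<2/c$:

$$\frac c2\,\mathbb P[ut|b|]\le\frac k2\|b\|^2+\frac{\|r\|^2}{2k}+\nu\|b\|_1+MZ.$$

The infimum over $k$ of the first two terms is $\|r\|\|b\|\lesssim\Delta$. The third term satisfies

$$\nu\|b\|_1\le\nu(c\kappa/8+\Theta)\le cH/8+M(Z+\Theta).$$

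Multiplying by $2/c$ proves the lemma. ∎

**Lemma A.4.** *For $\pi\in\Pi$, let $\varrho=W(\pi)-W(\tilde\pi)$ and $N_\pi=(\mathbb P_n-\mathbb P)[\Gamma(\hat\pi-\pi)]$. Then*

$$\varrho\le N_\pi+M\mathcal E,\tag{7}$$

$$(1-c/8)\,\varrho\le N_\pi-(c/8)\{W(\pi)-W(\hat\pi)\}+M\mathcal E.\tag{8}$$

*Proof.* By Lemma A.1, $W(\pi^+)-W(\pi)=\mathbb P[q_\pi(wt+\sigma R+\sigma\xi)]$. Using $c\le w\le1$, the definition of $Z$ and (4), we get

$$G_\pi-M\mathcal E\le W(\pi^+)-W(\pi)\le(2/c)G_\pi+M\mathcal E.\tag{9}$$

By Lemmas A.1 and A.3,

$$\big|\mathbb P[\Gamma(\pi^+-\pi^\circ)]-\{W(\pi^+)-W(\pi^\circ)\}\big|\le\mathbb P[u_\pi t|b|]+\|\xi\|_1\le G_\pi/4+M\mathcal E.\tag{10}$$

Both displays hold for all members of $\Pi$, including $\hat\pi$. Step 3 of the algorithm gives

$$\mathbb P[\Gamma(\pi^+-\hat\pi^+)]\le(G_\pi-G_{\hat\pi})/2+N_\pi+2Z.$$

Applying (10) to $\pi$ and to $\hat\pi$ yields

$$W(\pi^+)-W(\tilde\pi)\le\tfrac34G_\pi-\tfrac14G_{\hat\pi}+N_\pi+M\mathcal E.$$

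The left inequality of (9), with $G_\pi\ge0$, now gives

$$\varrho\le N_\pi-G_{\hat\pi}/4+M\mathcal E.\tag{11}$$

This proves (7). The right inequality of (9), applied to $\hat\pi$, gives

$$G_{\hat\pi}\ge(c/2)\{W(\pi)-W(\hat\pi)-\varrho\}-M\mathcal E.$$

Substituting into (11) proves (8). ∎

To prove the theorem, take the supremum over $\pi$ in (7) and divide by $\mathbb P[w]\ge c$. By (E1) and Lemma A.2, $\mathbb E\sup_\pi|N_\pi|+\mathbb EZ\lesssim\sqrt{v/n}$. By Lemma A.1, $\Theta\le c^{-1}(\eta-c^2\kappa/8)_+$. The exception rate is $\mathbb P[q_{\hat\pi}]\le\kappa+Z$.

For $\kappa\ge1$, the constraint in Step 1 is vacuous. The algorithm with $\kappa=1$ may therefore be analyzed with $\kappa=16/c^2$, for which $\Theta=0$. ∎

### A.3. Proof of Corollary 4.2

The lower bounds follow from Theorem 3.1, taking $M\ge2M_0$. For the first upper bound, run Algorithm 1 with input $0$.

For the second, use input $1$ if $\kappa=1$. Otherwise $M\eta\le\kappa<1$. If $\eta\le\sqrt{v/n}$, use input $0$. If $\eta>\sqrt{v/n}$, use input $8\eta/c^2$. By Theorem 4.1, the expected exception rate is then $O(\eta)$, which is at most $\kappa$ when $M$ is large enough. ∎

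### A.4. Proof of Theorem 5.2

Constants in this proof may depend on $c,d,L$.

**Step 1: upper bounds.** We use the localization argument of Kim & Pollard (1990). Let

$$\Omega(\delta)=\sup_{\|\beta-\beta^*\|_2\le\delta}\big|(\mathbb P_n-\mathbb P)[\Gamma(\pi_\beta-\pi_{\beta^*})]\big|.$$

This class has envelope $M\,\mathbb I\{|\tilde x^T\beta^*|\le(1+L)\delta\}$, so (E1) gives $\mathbb E\,\Omega(\delta)^2\lesssim\delta/n$.

Put $\delta_j=2^jn^{-1/3}$ and $c_1=c^2/(8L)$. Apply (8) with $\pi=\pi_{\beta^*}$, and split according to the size of $\|\hat\beta-\beta^*\|_2$. By Assumption 5.1,

$$\mathrm{Reg}(\tilde\pi)_+\lesssim\Omega(\delta_0)+\sum_{j\ge1}\{\Omega(\delta_j)-c_1\delta_{j-1}^2\}_++\mathcal E.$$

Since $(x-y)_+\le x^2/(4y)$ for $y>0$, the $j$th summand has mean $O\{1/(n\delta_j)\}$. Summing and using Lemma A.2,

$$\mathbb E[\mathrm{Reg}(\tilde\pi)_+]\lesssim n^{-2/3}+\Delta+(\eta-c^2\kappa/8)_++\sqrt{\kappa\log n/n}.$$

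Input $0$ gives the first rate. By curvature, it also gives the bound for $\hat\beta$. It gives the second rate as well if $\eta\le n^{-2/3}$.

If $\eta>n^{-2/3}$, use input $8\eta/c^2$. The last term is then $o(n^{-2/3})$, because $\gamma_e+\gamma_p>1/3$. By Lemma A.2, the expected exception rate is $O(\eta)$.

**Step 2: localized hard instances.** Use Families 1, 2 and 4 with $\tau_0=x_1/4$. Let $(\epsilon_1,\epsilon_2)$ be the pair of error levels assigned to the family in Appendix A.1. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For a small absolute constant $c_0$, put

$$h=\sqrt{\epsilon_1\epsilon_2},\qquad \alpha_i=c_0\,\epsilon_i\,h^{-1/2}\chi(x_1/h).$$

The range of exponents gives $\epsilon_1^3\le\epsilon_2$ and $\epsilon_2^3\le\epsilon_1$, so $\alpha_i\le c_0$. Also $\|\alpha_i\|\le c_0\epsilon_i$. Assumptions 2.1–2.3 therefore hold, and

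$$\bar g_\omega=x_1/16+\omega\rho\,\chi(x_1/h)^2,\qquad \rho\in\{c_0^2h/4,\ c_0^2h/8\}.\tag{12}$$

For small $c_0$, we have $\bar g_\omega'\in[1/32,3/32]$ and $16\rho\le h/2$. Thus $\mathbb I(\bar g_\omega>0)$ is a linear rule, and

$$\Lambda\ge\mathbb P[(\rho-|X_1|/16)_+]=8\rho^2\asymp\epsilon_1\epsilon_2.$$

The proof of (3) gives the term $\Delta$ for every budget, and the term $\eta$ when $\kappa\le\eta/M$.

For the term $n^{-2/3}$, take $h=n^{-1/3}$, $\rho=c_0^2h/4$, $\hat\mu_1=x_1/4$ and $\mu_1=\hat\mu_1+4\omega\rho\chi(x_1/h)^2$. Now $w\tau$ equals (12) exactly, and $\|\mu_1-\hat\mu_1\|\le c_0^2n^{-1/2}\le\epsilon_\mu$. The two sample laws have Kullback–Leibler divergence $O(c_0^4)$, so their total variation distance is at most $1/2$. Both summands on the left of (2) are nonnegative. Hence every learner has average regret at least $\Lambda/4\asymp n^{-2/3}$.

**Step 3: these instances satisfy Assumption 5.1.** We take $n$ large and then $J$ large. Let $\bar x=(1,x_2,\dots,x_d)^T$. Let $\mathcal N$ be the set of unit vectors $\beta$ representing the rules $\mathbb I(x_1>\theta^T\bar x)$ with $\sum_j|\theta_j|\le1/2$. Let $\mathcal N'$ be the subset with $\sum_j|\theta_j|<1/4$. On $\mathcal N$, the correspondence between $\theta$ and $\beta$ is smooth and bi-Lipschitz.

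The continuous function $\beta\mapsto\mathbb P[X_1\pi_\beta]/16$ has its unique maximum at $\theta=0$. By (1) and (12), $W(\pi_\beta)$ differs from it by at most $\rho+o(1)$. So, outside $\mathcal N'$, $W$ is below its maximum by at least a positive constant depending only on $d$.

On $\mathcal N$,

$$W=\frac12\,\mathbb E\int_{\theta^T\bar X}^1g(x_1,X_2)\,dx_1.$$

Since $g$ is smooth in $x_1$, this is twice continuously differentiable in $\theta$, with Hessian

$$-\tfrac12\,\mathbb E[\partial_1g(\theta^T\bar X,X_2)\,\bar X\bar X^T].$$

By the compactness argument used for (1), replacing $\partial_1g$ by $\bar g_\omega'$ changes this matrix by $o(1)$, uniformly in $\theta$ and $\lambda$. Since $\mathbb E[\bar X\bar X^T]=\mathrm{diag}(1,1/3,\dots,1/3)$, the eigenvalues of the Hessian lie in $[-1,-1/200]$.

It follows that there is a unique maximizer $\beta^*\in\mathcal N'$, and that

$$V(\beta^*)-V(\beta)\asymp\|\beta-\beta^*\|_2^2\tag{13}$$

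on $\mathcal N$. Outside $\mathcal N$, both sides are of constant order. So (13) holds on the whole sphere, with constants depending only on $d$.

The coefficient of $x_1$ in $\beta^*$ is at least $1/2$, so $P(|\tilde X^T\beta^*|\le\delta)\le2\delta$. Also $\|X\|_2\le\sqrt d$. Assumption 5.1 thus holds for all sufficiently large $L$.

Finally, (13) converts the regret lower bound for budget $0$ into the lower bound for $\mathbb E\|\hat\beta-\beta^*\|_2^2$. ∎
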